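\documentclass{article}
\usepackage{amssymb}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dat}{\text{DA}_2}
\newcommand{\dato}{\text{DA}^1_2}
\newcommand{\edge}[1]{\overset{#1}\to}
\newcommand{\der}{\Rightarrow^*}
\begin{document}
\title{A short proof that satisfiability is undecidable
in the downward algebra of binary relations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\begin{abstract}

Take the expressions formed from one binary relation name by union,
intersection, composition, and set difference, with difference
nested at most once. Tan, Van den Bussche, and Zhang proved that
their finite satisfiability is undecidable. We give a short,
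self-contained proof of this theorem, based on string rewriting.
The same proof covers satisfiability by possibly infinite
relations. It also shows that, if arbitrarily many relation names
are allowed, both problems stay undecidable without intersection.

\end{abstract}

\section{Introduction}

Tarski's calculus of relations \cite{tarski} combines binary
relations by Boolean operations, composition, and converse. Its
expressions can be read as queries on edge-labeled graphs, and one
would like to detect the queries that never return an answer. No
algorithm does so, either for arbitrary graphs \cite{tarskigivant}
or for finite ones \cite{schoenfeld}. Union, complement, and
composition suffice for undecidability \cite{andreka}, even with
one relation name, as Nakamura \cite{nakamura} showed in both the
finite and the unrestricted case.

With complement one can define the universal relation, and through
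it impose conditions on the entire graph. This is no longer
possible in the \emph{Downward Algebra} (DA), whose operators are
union, intersection, composition, and set difference. Tan, Van den
Bussche, and Zhang \cite{tvz} proved that finite satisfiability is
nevertheless undecidable, even for the fragment $\dato$ with one
relation name and at most two levels of difference. Their theorem
has been applied to SPARQL \cite{sparql}. The purpose of this paper
is to give a simpler proof of it.

The only earlier proof we know of is the original one, which reduces
from universality of context-free grammars. For a universal grammar
in Chomsky normal form it builds an infinite walk, maintaining four
invariants by a nested induction, and it uses an auxiliary
transitive relation to exclude such a walk from finite structures.
Two successive encodings then lead to one relation name; the second
is verified by listing 28 cases.

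We instead read the rules of a string rewriting system as inclusions
between relations. One short induction shows that every derivable
word labels a walk in every model. A second shows that the prefixes
of the derivable words themselves form a model, provided a
forbidden letter is never derived. For a halting computation there
are only finitely many prefixes. So the expression does not have to
exclude infinite walks, and the part of the original proof devoted
to this disappears. One encoding, verified in two cases, then gives
a single relation name. No undecidability result is assumed.

Since infinite models do no harm, the proof also shows that
unrestricted satisfiability for $\dato$ is undecidable. Moreover,
intersection enters only in the final encoding, so over arbitrary
vocabularies it can be dropped while keeping two levels of
difference. This answers the two questions left open in \cite{tvz}.

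The ingredients have the following origins. From \cite{tvz} we take
the idea of imposing inclusions on the nodes linked to two fixed
endpoints, the kind of subexpression that propagates these links,
and the use of a path with a shortcut to encode an edge label.
Shortcuts are also used in \cite{nakamura}. The correspondence
between inclusions of words and rewriting, with a model whose nodes
are words, comes from work on path constraints by Abiteboul and
Vianu \cite{av} and by Grahne and Thomo \cite{gt}; the model is
close to Zaretskii's representation of ordered semigroups
\cite{zaretskii}. The simulation of machines by rewriting is Post's
\cite{post}. Treating finite models through an inseparability
argument is classical, and appears in Gurevich's work on the word
problem for finite semigroups \cite{gurevich}. Our contribution is
to combine these ideas within DA, and to simplify the encoding.

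Section~\ref{secdefin} recalls the definitions.
Section~\ref{secproof} treats arbitrary vocabularies, and
Section~\ref{secone} derives the main theorem for one relation name.
Section~\ref{seconcl} mentions a remaining question.

\section{DA expressions and their satisfiability} \label{secdefin}

A \emph{vocabulary} $\Gamma$ is a finite set of relation names. The
DA \emph{expressions} over $\Gamma$ are obtained from these names by
the binary operators $\cup$, $\cap$, $-$, and composition. We write
composition as juxtaposition, so every nonempty word over $\Gamma$
is an expression; $a^i$ is the word consisting of $i$ copies of $a$.

A \emph{structure} $I$ interprets each $b \in \Gamma$ by a binary
relation $b^I$, and is \emph{finite} if all these relations are. We
regard $(x,y) \in b^I$ as an edge $x \edge b y$. The value $e(I)$ of
an expression $e$ is the relation obtained by substituting $b^I$ for
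each name $b$ and applying the operators. Composition is read from
left to right. Thus, for a nonempty word $w$, we have
$(x,y) \in w(I)$ exactly when some walk from $x$ to $y$ has label
$w$. Walks may repeat nodes and edges.

We call $e$ \emph{satisfiable} if $e(I) \neq \emptyset$ for some
structure $I$, and \emph{finitely satisfiable} if $I$ can be chosen
finite.

\begin{example} \label{exframe}
The expression
$$ \alpha b \alpha - \bigl( \alpha(b-cd)\alpha \cup
\alpha c(d\alpha - \alpha) \cup \alpha c \alpha \bigr) $$
is unsatisfiable. A pair $(x,y)$ in its value would come with edges
$x \edge\alpha z \edge b z' \edge\alpha y$. Avoiding the first
subtracted term requires a walk $z \edge c z'' \edge d z'$. Avoiding
the second then requires $z'' \edge\alpha y$, which puts $(x,y)$ in
the third.
\qed
\end{example}

The \emph{difference degree} of an expression is the largest number
of difference operators on a branch of its syntax tree. As in
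\cite{tvz}, $\dat$ consists of the expressions of difference degree
at most two, and $\dato$ of those among them that use one relation
name.

\section{Reduction from string rewriting} \label{secproof}

Let $G = (\Sigma,R,u,h)$ consist of a finite alphabet $\Sigma$, a
finite set $R$ of \emph{rules} $(\ell,r)$ with
$\ell,r \in \Sigma^+$, a start word $u \in \Sigma^+$, and a letter
$h \in \Sigma$. We write $v\ell w \Rightarrow vrw$ for
$(\ell,r) \in R$ and $v,w \in \Sigma^*$, and $\der$ for the
reflexive and transitive closure of $\Rightarrow$. Let
$D = \{w \mid u \der w\}$ be the set of derivable words.

Add one new name $\alpha$ to $\Sigma$, and put
$$ e_G = \alpha u \alpha -
(\varphi_1 \cup \varphi_2 \cup \varphi_3), $$
where
\begin{align*}
\varphi_1 & = \alpha h \alpha, \\
\varphi_2 & = \bigcup_{(\ell,r) \in R} \alpha(\ell - r)\alpha, \\
\varphi_3 & = \bigcup_{v,w} \bigl( (\alpha v - \alpha) w \alpha
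\;\cup\; \alpha v (w\alpha - \alpha) \bigr).
\end{align*}
The last union ranges over the nonempty words $v,w$ such that $vw$
is $u$ or the right-hand side of a rule. Empty unions are left out.
The expression $e_G$ lies in $\dat$ and contains no intersection. As
in Example~\ref{exframe}, $\varphi_2$ applies a rule, $\varphi_3$
links the resulting nodes to the endpoints, and $\varphi_1$ forbids
a letter.

\begin{proposition} \label{proprewrite}
\leavevmode
\begin{enumerate}
\item
If some word in $D$ contains $h$, then $e_G$ is unsatisfiable.
\item
If $D$ is finite and no word in $D$ contains $h$, then $e_G$ is
finitely satisfiable.
\end{enumerate}
\end{proposition}
\begin{proof}
For the first statement, suppose $(x,y) \in e_G(I)$. Call a pair
$(z,z')$ \emph{framed} if $x \edge\alpha z$ and $z' \edge\alpha y$,
and call a walk \emph{good} if each of its edges is framed. We first
observe:
\begin{quote}
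If $(z,z')$ is framed, then every walk from $z$ to $z'$ labeled by
$u$ or by a right-hand side is good.
\end{quote}
Indeed, let $t$ be the node at an interior position of the walk,
splitting its label as $vw$. Then $(x,t) \in (\alpha v)(I)$ and
$(t,y) \in (w\alpha)(I)$. As $(x,y) \notin \varphi_3(I)$, we get both
$x \edge\alpha t$ and $t \edge\alpha y$.

We now show, by induction on derivations, that every word in $D$
labels a good walk. For $u$ this follows from
$(x,y) \in (\alpha u\alpha)(I)$ and the observation. Next, let a good
walk have label $v\ell w$ with $(\ell,r) \in R$, and let the part
labeled $\ell$ run from $z$ to $z'$. The first and last edges of that
part are framed, so $(z,z')$ is framed. As
$(x,y) \notin \varphi_2(I)$, there is a walk from $z$ to $z'$ labeled
$r$, and it is good by the observation. Substituting it for the part
labeled $\ell$ gives a good walk labeled $vrw$.

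A word in $D$ containing $h$ would therefore yield a framed
$h$-edge, contradicting $(x,y) \notin \varphi_1(I)$.

For the second statement, let $P$ be the finite set of prefixes of
words in $D$, including the empty word $\varepsilon$ and the words
themselves. This set is closed under taking prefixes. It is also
closed under rewriting, because $pw \in D$ and $p \der p'$ imply
$p'w \in D$. Take two further nodes $x$ and $y$, and define a finite
structure $I$ by
\begin{align*}
\alpha^I & = (\{x\} \times P) \cup (P \times \{y\}), \\
b^I & = \{(p,p') \in P \times P \mid p' \der pb\}
\qquad \text{for $b \in \Sigma$.}
\end{align*}
We claim that, for every $w \in \Sigma^+$,
\begin{equation} \label{eqwords}
w(I) = \{(p,p') \in P \times P \mid p' \der pw\}.
\end{equation}
For letters this is the definition. Assume it for $w$, and let
$b \in \Sigma$. If $(p,t) \in w(I)$ and $(t,p') \in b^I$, then
$p' \der tb \der pwb$. Conversely, if $p,p' \in P$ and $p' \der pwb$,
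then $pw \in P$ by the two closure properties. Hence
$(p,pw) \in w(I)$ and $(pw,p') \in b^I$. This proves the claim.

By (\ref{eqwords}) we have $(\varepsilon,u) \in u(I)$, so
$(x,y) \in (\alpha u\alpha)(I)$. The pair $(x,y)$ avoids the three
subtracted terms:
\begin{itemize}
\item
An edge $p \edge h p'$ would give $ph \in P$, whereas no word in $D$
contains $h$. So $\varphi_1(I)$ is empty.
\item
For each rule $(\ell,r)$, if $p' \der p\ell$ then $p' \der pr$. So
$\ell(I) \subseteq r(I)$ by (\ref{eqwords}), and $\varphi_2(I)$ is
empty.
\item
If $(x,y) \in \varphi_3(I)$, then some node $t$ with
$(x,t) \in (\alpha v)(I)$, where $v \in \Sigma^+$, lacks one of the
edges $x \edge\alpha t \edge\alpha y$. But such a node lies in $P$,
and so has both. \qedhere
\end{itemize}
\end{proof}

It remains to see that no algorithm tells the two cases of
Proposition~\ref{proprewrite} apart. The argument is standard, and we
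include it to keep the proof self-contained.

\begin{proposition} \label{propmany}
Over arbitrary vocabularies, finite satisfiability and satisfiability
are both undecidable for $\dat$ expressions without intersection.
\end{proposition}
\begin{proof}
Let $M$ be a deterministic Turing machine with a tape infinite to the
right, blank symbol $\square$, transition function $\delta$, initial
state $q_0$, and accepting state $h$. It \emph{accepts} an input $w$
if it reaches $h$, and \emph{rejects} $w$ if it halts without having
done so. An attempt to move off the left end halts the machine.

Let $\Sigma$ be the disjoint union of the states, the tape symbols,
and an end marker $\#$. Let $u = q_0w\#$, and let $R$ contain, for
all states $q,q'$ and tape symbols $b,c,d$, the rules
\begin{align*}
& (qb,\ cq') && \text{if $\delta(q,b) = (q',c,\text{right})$,} \\
& (dqb,\ q'dc) && \text{if $\delta(q,b) = (q',c,\text{left})$,} \\
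& (q\#,\ q\square\#).
\end{align*}
A configuration is written with the state just before the scanned
cell, and at most one rewriting step applies to it. The first two
kinds of rule perform a move of $M$, and the third supplies one blank
when the head reaches the marker. So $D$ lists the configurations of
the run on $w$, with at most two words for each moment of the run.
Write $e_{M,w}$ for the expression $e_G$ of this system; it is
computable from $M$ and $w$. By Proposition~\ref{proprewrite}, it is
unsatisfiable if $M$ accepts $w$, and finitely satisfiable if $M$
rejects $w$.

Suppose finite satisfiability were decidable. Then some machine $M$,
given the code $w$ of a machine $N$, accepts if $e_{N,w}$ is finitely
satisfiable and rejects otherwise. Run $M$ on its own code $w$. If it
accepts, then $e_{M,w}$ is unsatisfiable, so it should have rejected.
If it rejects, then $e_{M,w}$ is finitely satisfiable, so it should
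have accepted. The same contradiction arises from an algorithm for
satisfiability.
\end{proof}

\section{Reduction to one relation name} \label{secone}

We can now prove the main theorem. Its first half is the theorem of
\cite{tvz}.

\begin{theorem} \label{main}
Finite satisfiability is undecidable for $\dato$, and so is
satisfiability.
\end{theorem}

Let $e$ be an expression over $\Gamma = \{b_2,\dots,b_k\}$; it is
convenient to number the names from two. Let $\hat e$ be the
expression over $\{a\}$ that results from substituting
$$ \tau_i = (a \cap a^i)\,a^k $$
for each $b_i$. No $\tau_i$ contains a difference operator, so
$\hat e$ has the same difference degree as $e$. Theorem~\ref{main}
thus follows from Proposition~\ref{propmany} and the next
proposition.

\begin{proposition}
The expression $\hat e$ is satisfiable exactly when $e$ is, and
likewise for finite satisfiability.
\end{proposition}
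\begin{proof}
A structure $J$ over $\{a\}$ determines a structure $I$ over $\Gamma$
by $b_i^I = \tau_i(J)$. Then $\hat e(J) = e(I)$, and $I$ is finite if
$J$ is. It therefore suffices to show that every structure $I$ over
$\Gamma$ arises in this way, from a finite $J$ if $I$ is finite.

Given $I$, form $J$ by replacing each edge $x \edge{b_j} y$ with a
\emph{gadget}: a path of $j+k$ $a$-edges from $x$ to $y$, through new
nodes $z_1,\dots,z_{j+k-1}$ of its own, together with the
\emph{shortcut} $x \edge a z_j$.
$$
\begin{tikzpicture}
\node (x) at (0,0) {$x$};
\node (z1) at (1.3,0) {$z_1$};
\node (d1) at (2.6,0) {$\cdots$};
\node (zj) at (3.9,0) {$z_j$};
\node (d2) at (5.2,0) {$\cdots$};
\node (zl) at (6.9,0) {$z_{j+k-1}$};
\node (y) at (8.5,0) {$y$};
\path (x) edge[->] (z1)
      (z1) edge[->] (d1)
      (d1) edge[->] (zj)
      (zj) edge[->] (d2)
      (d2) edge[->] (zl)
      (zl) edge[->] (y);
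\path (x) edge[out=30,in=150,->] (zj);
\end{tikzpicture}
$$
Call the nodes of $I$ \emph{old}. A nonempty walk between old nodes
crosses a whole gadget, and so has more than $k$ edges. Every
nonempty closed walk visits an old node, so it too has more than $k$
edges.

We claim that, for $2 \leq i \leq k$, the relation
$(a \cap a^i)(J)$ consists of the shortcuts in the gadgets of
$b_i$-edges. These clearly belong to it. Conversely, let
$s \edge a t$ be an edge such that a walk of length $i$ also leads
from $s$ to $t$.
\begin{itemize}
\item
If $s$ is new, then $t$ is its only successor. The rest of the walk
is then a closed walk of length $i-1$, which is impossible since
$1 \leq i-1 < k$.
\item
If $s$ is old, the walk is too short to reach an old node again, so
it stays in the gadget of a single $b_j$-edge leaving $s$. It ends in
$z_i$, or in $z_{j+i-1}$ if it takes the shortcut. But $t$, as a
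successor of $s$, is $z_1$ or $z_j$. Since $i \geq 2$, this forces
$i=j$ and $t = z_j$, as claimed.
\end{itemize}
From the end $z_j$ of a shortcut, the unique walk of length $k$ leads
to the last node $y$ of its gadget. Hence $\tau_i(J) = b_i^I$ for
every $i$.
\end{proof}

\section{Conclusion} \label{seconcl}

Two levels of difference are enough to apply rewriting rules along a
walk, and this alone makes both finite and unrestricted
satisfiability undecidable. We obtained this for one relation name
with intersection, and for arbitrary vocabularies without it. The
proof does not settle the case of $\dato$ without intersection.
There, every difference-free expression is equivalent to a union of
powers of $a$. Any two such expressions commute under composition, so
they cannot encode arbitrary relations as the expressions $\tau_i$
do.

\end{document}
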